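# Detection of Planted Solutions for Random Polynomial Systems Is as Hard as Ring-LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether a solution has been planted in $m$ uniformly random polynomial equations of degree $k$ in $n$ variables over $\mathbb F_2$. About $n$ equations suffice in principle, while linearization needs on the order of $n^k$. We prove that no polynomial-time test lowers the exponent $k$, assuming the hardness of low-noise Ring-LPN over rings that split into small fields. For $k=2$, this derives the multivariate quadratic (MQ) assumption from a decoding assumption, in both its decision and search forms, over every fixed finite field of characteristic two. The reduction turns noisy parities into flats that avoid the secret, and shows that suitable sums of their indicator functions cannot be told apart from uniformly random equations.

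## 1 Introduction

In many inference problems, the amount of data that determines the answer is much smaller than the amount from which we know how to compute it. The strongest available evidence that such a gap is real comes from reductions between average-case problems (Feige, 2002; Berthet and Rigollet, 2013). These are difficult to build, because they must reproduce the distribution of the target problem.

Problems without noise are a delicate case, since algebraic methods can exploit an exact solution. Berthet and Ellenberg (2019) studied this for flat satisfiability, where one asks whether a point of $\mathbb F_2^n$ avoids $m$ random flats of codimension $k$. Each flat gives an equation of degree $k$ that is a product of affine forms. They showed that a planted point is detectable from linearly many flats, and that linearization in the style of Arora and Ge (2011) detects it efficiently from $O(n^k)$ flats. They also reduced learning parity with noise (LPN) to a variant in which some of the constraints are violated.

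We use flats as a route to the problem in which the equations are exact and uniformly random. In degree two, its hardness is the MQ assumption of multivariate cryptography, on which stream ciphers (Berbain et al., 2006) and post-quantum signatures (Benadjila et al., 2023) are based. Confidence in this assumption comes from the study of particular algorithms (Courtois et al., 2000; Bardet et al., 2013). Known reductions between decoding and MQ concern worst-case instances (Meneghetti et al., 2023). Decoding assumptions give pseudorandom quadratic maps of a special form (Applebaum et al., 2007), and over the reals there are lower bounds against low-degree tests (Hsieh and Kothari, 2022). To our knowledge, the hardness of uniformly random systems had not been derived from any coding or lattice assumption, for any constant degree and any $m\ge n$.

We derive it from Ring-LPN over a split group algebra, such as $\mathbb F_2[X]/(X^N-1)$ with $N=2^t-1$. Hardness at noise rate $N^{-0.9}$ implies that a random quadratic system with $m=n$ cannot be solved in polynomial time, and that a planted solution is undetectable up to $m=n^{1.2}$. Hardness at rate $N^{\delta-1}$ for all $\delta>0$ implies that detection in degree $k$ is hard up to $m=n^{k-\epsilon}$, for all $k\ge 2$ and $\epsilon>0$. Linearization then has the optimal exponent in every degree.

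The proof has two parts. First, $k$ noisy parities define a flat that contains the secret only if all $k$ are wrong. This gives almost $n^k$ exact equations, all of which factor. Second, we hide the factorizations by taking random sums and adding a sparse perturbation. The main point is that random products of forms are indistinguishable from products whose span contains the multiplication of the ring. The perturbation can then play the role of Ring-LPN noise.

Several ingredients come from earlier work. The vanishing of products of errors underlies algebraic attacks (Arora and Ge, 2011; Briaud and Øygarden, 2023). Boyle et al. (2020) combine products of sparse ring elements with the Chinese remainder theorem. Decrypting a product with a product of keys is due to Brakerski and Vaikuntanathan (2011), and Banerjee et al. (2012) multiply samples by small elements to produce further samples. Our way of removing a rare error is that of Geier and Vasudevan (2026).

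Section 2 presents the two problems. The reduction is constructed in Section 3, and the hiding step is established in Section 4. Section 5 contains the lower bound, its consequences and its limitations. Proofs are collected in Appendix A.

## 2 Problem description

### 2.1 Detection of a planted solution

Fix $k\ge2$. Let $\mathcal P_k$ be the space of polynomial functions of degree at most $k$ on $\mathbb F_2^n$, of dimension $M_k=\sum_{i\le k}\binom ni$. A system is a tuple $P=(P_1,\dots,P_m)\in\mathcal P_k^m$, given by its coefficients.

Under $\mathbf P_{\rm uni}$, the system is uniform. Under $\mathbf P_{\rm plant}$, a point $x$ is drawn uniformly, and $P$ is uniform subject to $P(x)=0$. The testing problem is
$$H_0:\ P\sim\mathbf P_{\rm uni},\qquad H_1:\ P\sim\mathbf P_{\rm plant}.$$
Equivalently, one must distinguish $(Q,Q(x))$ from $(Q,y)$, for a uniform polynomial map $Q$ and a uniform vector $y$.

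A *test* is a randomized Boolean circuit. Its *advantage* between two distributions is the absolute difference of its acceptance probabilities. The following standard facts serve as benchmarks.

**Proposition 1.** *As $n\to\infty$:*

- *If $m-n\to-\infty$, every test has advantage tending to $0$.*
- *If $m-n\to+\infty$, checking whether a solution exists has advantage tending to $1$.*
- *If $m-M_k\to+\infty$, checking whether $1\notin\operatorname{span}(P_1,\dots,P_m)$ has advantage tending to $1$.*

The last test is linearization, and it runs in polynomial time. Our subject is the range between $n$ and $M_k\sim n^k/k!$.

### 2.2 The Ring-LPN problem

Let $K$ be a finite field of characteristic two, $G$ an abelian group of order $N$, and $\mathcal R=K[G]$ the group algebra. We write $r[g]$ for the coefficient of $g$ in $r$. The *weight* of $r$ is the size of its support. A *noise element of rate $\eta$* has independent coefficients, each uniform in $K\setminus\{0\}$ with probability $\eta$ and zero otherwise.

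For a uniform secret $s\in\mathcal R^\ell$, a Ring-LPN sample is
$$(v,\langle v,s\rangle+e)\in\mathcal R^{\ell+1},$$
where $v$ is uniform and $e$ is a fresh noise element. The problem is to distinguish such samples from uniform ones. The case $\ell>1$ is also called Module-LPN.

A *split family* is a choice of $(K,G,\ell)$ for each $N$ in an infinite set of indices, with three properties:

- Consecutive indices $N<N'$ satisfy $N'=N^{1+o(1)}$.
- The rank satisfies $\ell=N^{o(1)}$.
- The ring $\mathcal R$ is a product of fields of degree at most $t=N^{o(1)}$ over $\mathbb F_2$.

Each factor contains $K$, so there are at most $N$ factors and $[K:\mathbb F_2]\le t$. One example is $\mathbb F_2[X]/(X^N-1)$ with $N=2^t-1$. Another is $\mathbb F_q[(\mathbb Z/(q-1))^d]\cong\mathbb F_q^N$, for a fixed power of two $q\ge4$.

**Hypothesis $\mathsf{RLPN}_\delta$.** *For some split family, every test of size polynomial in $N$, given polynomially many samples of noise rate $N^{\delta-1}$, has advantage $N^{-\omega(1)}$.*

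**Remark 2.** Ring-LPN with many samples was introduced by Heyse et al. (2012). Split rings with sparse noise are the basis of pseudorandom correlation generators (Boyle et al., 2020; Bombar et al., 2023), although those constructions need only a bounded number of samples. Some instances over very small fields and with small rank were broken by Bouillaguet et al. (2025), who interpolate the noise from its values on factors where the public elements vanish. The hypothesis needs only one hard family. One may take $\ell=\lceil\log_2^2N\rceil$, in which case such a factor exists with negligible probability. We know of no polynomial-time attack on these families for any $\delta>0$.

From now on we fix a split family and parameters
$$0<\delta\le\frac1{2k^2+k},\qquad \mu=k-k(k+2)\delta,\qquad m=O(n^\mu).$$
Note that $\mu>1$. All statements are for $n$ sufficiently large.

Let $\varepsilon(S)$ be the largest advantage of a test of size $S$ against Ring-LPN of rate $N^{\delta-1}$, over the indices $\sqrt n\le N\le n^k$. We write $S^+$ for $S+n^{O(1)}$. For a family satisfying the hypothesis, $\varepsilon(S^+)=n^{-\omega(1)}$ whenever $S$ is polynomial in $n$.

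Define the $\mathbb F_2$-linear map $\tau(r)=\operatorname{Tr}_{K/\mathbb F_2}(r[1_G])$. The pairing
$$\tau(ry)=\sum_{g\in G}\operatorname{Tr}_{K/\mathbb F_2}\big(r[g]\,y[g^{-1}]\big)\tag{1}$$
is nondegenerate, and it lets us extract ordinary LPN samples. We write these as affine forms: a *$\theta$-noisy form for $x$* is $\lambda(X)=\langle u,X+x\rangle+e$, with $u$ uniform in $\mathbb F_2^n$ and $e\sim\operatorname{Ber}(\theta)$ independent of $u$.

**Lemma 3.** *For some $\theta\le n^{\delta-1+o(1)}$, every test of size $S$ has advantage at most $\varepsilon(S^+)$ between polynomially many independent uniform affine forms and as many independent $\theta$-noisy forms for a common uniform $x$.*

We will twice need to remove an error that is rare but not negligible. The next lemma is a variant of Theorem 3.1 of Geier and Vasudevan (2026), with the same proof.

**Lemma 4.** *Let $Q$ and $Y$ be independent random elements of a finite abelian group, with $\mathbf P(Y=0)\ge3/4$. If $\psi$ has advantage $\alpha$ between $Q$ and the uniform distribution, then some translate $\psi(\cdot+u)$ has advantage at least $\alpha/2$ between $Q+Y$ and the uniform distribution.*

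## 3 From flats to polynomial equations

A product $\lambda_1\cdots\lambda_k$ of affine forms is the indicator function of the flat $\{\lambda_1=\dots=\lambda_k=1\}$. If the forms are independent and $\theta$-noisy, this flat contains $x$ with probability $\theta^k$. We can therefore afford almost $\theta^{-k}$ flats, and every sum of their indicators will vanish at $x$.

Let $N$ be the largest index of the family with $N\le n^{k(1-\delta)-2\delta^2}$. From here on, $\mathcal R,\ell,t$ refer to this index. Set
$$w=N^\delta,\quad \eta=\frac wN,\quad W=(2w)^{k-1},\quad L=\lceil n^{\delta^2}\rceil,\quad b=(\ell+1)t,\quad \rho=LW\eta .$$

**Lemma 5.** *The following quantities tend to zero:*
$$\text{(a)}\ \ LNb^k\theta^k,\qquad \text{(b)}\ \ m\rho\,(2n\theta+k)^k,\qquad \text{(c)}\ \ n^{2k-1}W^2\eta/N .$$

The reduction receives a list of affine forms. It arranges them into $2LN$ *blocks* $B=(\lambda^B_{a,\alpha})_{a\in[k],\alpha\in[b]}$ and a *pool* $\gamma_1,\dots,\gamma_{2n}$. For $j\in[m]$, it outputs
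$$P_j=\sum_B\sum_{\alpha\in[b]^k}c_{j,B,\alpha}\prod_{a=1}^k\lambda^B_{a,\alpha_a}\;+\sum_{\beta\in[2n]^k}d_{j,\beta}\prod_{a=1}^k\gamma_{\beta_a}.\tag{2}$$
The coefficients are independent, with $c_{j,B,\alpha}\sim\operatorname{Ber}(1/2)$ and $d_{j,\beta}\sim\operatorname{Ber}(\rho)$. Expanding (2) takes polynomial time.

**Lemma 6.** *If the input consists of $\theta$-noisy forms for $x$, then $Y=P(x)\in\mathbb F_2^m$ is independent of $x$, and $\mathbf P(Y\ne0)\to0$.*

It remains to understand the distribution of $P$. For $m\ge n$ its entropy is $o(mn^k)$, so it is statistically far from both $\mathbf P_{\rm uni}$ and $\mathbf P_{\rm plant}$. The comparison has to be computational.

## 4 Pseudorandomness of noisy product codes

Let $D\in\{n,n+1\}$. In this section a block is a family $(u_{a,\alpha})_{a\in[k],\alpha\in[b]}$ of vectors in $\mathbb F_2^D$. Take $LN$ blocks, and let $\mathcal C\subseteq(\mathbb F_2^D)^{\otimes k}$ be the span of all the tensors
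$$u_{1,\alpha_1}\otimes\dots\otimes u_{k,\alpha_k}$$
whose $k$ factors come from the same block.

The ring plays no part in this definition, but it can be read into it. Write $\mathcal R=\prod_\xi\mathcal R_\xi$ as a product of fields, fix an $\mathbb F_2$-basis of each factor, and index the blocks by $(h,\xi)\in[L]\times[N]$. If there are fewer than $N$ factors, some blocks are left unread.

For $a\in[k]$ and $i\in[D]$, the $i$-th coordinates of $u_{a,1},\dots,u_{a,b}$ in block $(h,\xi)$ form a string of $b$ bits. Its first $(\ell+1)\dim\mathcal R_\xi$ bits encode an element of $\mathcal R_\xi^{\ell+1}$. Collecting these over $\xi$ gives an element
$$U^{h,a}_i\in\mathcal R^{\ell+1}.$$
When the blocks are independent and uniform, so are the $U_i^{h,a}$.

**Lemma 7.** *For any blocks, any $h\in[L]$ and any $s^1,\dots,s^k\in\mathcal R^{\ell+1}$, the code $\mathcal C$ contains the tensor*
$$(i_1,\dots,i_k)\longmapsto\tau\Big(\prod_{a=1}^k\langle U^{h,a}_{i_a},s^a\rangle\Big).$$

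Under Ring-LPN, we may pretend that the first $k-1$ inner products are noise elements. The last one is a Ring-LPN sample whose error is missing. Adding that error changes the tensor by a sparse amount, since products of sparse elements are sparse. We want to supply this change from independent Bernoulli noise, so we must control the overlaps between these products.

Let $r^a_i$, for $a\in[k-1]$ and $i\in[D]$, be independent noise elements of rate $\eta$. For $I\in[D]^{k-1}$ put $r_I=\prod_a r^a_{i_a}$. Let $\Gamma\subseteq G$ be the set of elements lying in the supports of $r_I$ and $r_{I'}$ for some $I\ne I'$.

The family $(r_i^a)$ is *admissible* if all its members have weight at most $2w$ and $D\eta|\Gamma|\le1/4$. An index $I$ is *isolated* if $r_I\ne0$ and its support is disjoint from $\Gamma$.

**Lemma 8.** *For each $I$, with probability at least $3^{-k}$, the family is admissible and $I$ is isolated.*

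These two lemmas lead to the hiding statement that we need.

**Theorem 9.** *Draw $LN$ independent uniform blocks. Given the blocks, draw $T_j=C_j+E_j$ independently for $j\in[m]$, where $C_j$ is uniform in $\mathcal C$ and $E_j$ is an independent tensor with i.i.d. $\operatorname{Ber}(\rho)$ entries. Every test of size $S$ has advantage at most*
$$L(k-1+2m)\,\varepsilon(S^+)+D^{k-1}(1-3^{-k})^L$$
*between $(T_1,\dots,T_m)$ and $m$ independent uniform tensors.*

The value of this statement lies in the small size of $\rho$. It is well below $1/m$, so the perturbations of all $m$ equations together involve few flats.

## 5 Computational limits for planting detection

### 5.1 Optimality of linearization

Most blocks in (2) contain no erroneous form, and the correct forms of the pool span all the forms that vanish at $x$. The reduction cannot identify these, but the analysis can. Theorem 9 shows that their contribution masks all the other terms, except for their value at $x$.

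**Theorem 10.** *Let $k\ge2$, $0<\delta\le1/(2k^2+k)$ and $m=O(n^{k-k(k+2)\delta})$. Every test of size $S$ has advantage at most*
$$n^k\,\varepsilon(S^+)+\exp\big(-\Omega(n^{\delta^2})\big)$$
*between $\mathbf P_{\rm uni}$ and $\mathbf P_{\rm plant}$. In particular, under $\mathsf{RLPN}_\delta$, every test $\psi$ of polynomial size satisfies*
$$\mathbf P_{\rm uni}(\psi=1)\vee\mathbf P_{\rm plant}(\psi=0)\ \ge\ \tfrac12-n^{-\omega(1)} .$$

If $\mathsf{RLPN}_\delta$ holds for all $\delta>0$, Proposition 1 and Theorem 10 determine both rates of detection. The exponent of $n$ is $1$ for unrestricted tests and exactly $k$ for efficient ones. A random map of degree $k$ is then a pseudorandom generator with $n^{k-\epsilon}$ output bits.

In the same range, an efficient algorithm that never refutes a solvable system can refute only a negligible fraction of all systems. The explicit bound also transfers subexponential hardness from Ring-LPN to detection.

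### 5.2 Search and larger fields

Over $\mathbb F_q$, define the two distributions in the same way, using formal polynomials of degree at most $k$ and a uniform point of $\mathbb F_q^n$.

**Corollary 11.** *Assume $\mathsf{RLPN}_\delta$, let $q$ be a fixed power of two, and let $m=O(n^\mu)$.*

- *Every test of polynomial size has advantage $n^{-\omega(1)}$ between uniform and planted systems over $\mathbb F_q$.*
- *If $m\ge n$, every circuit of polynomial size finds a solution with probability $n^{-\omega(1)}$, under either distribution.*

Taking $k=2$ and $\delta=1/10$ gives the MQ assumption for $n\le m\le n^{1.2}$. This includes square systems and the whole linear regime $m=\Delta n$ with $\Delta\ge1$.

These statements are asymptotic and do not certify concrete cryptographic parameters. Two restrictions also remain. Lemma 7 needs the ring to split, so we do not obtain the result from unstructured LPN, or from rings with a large field factor. Moreover, the proof of Theorem 10 uses the identity $\lambda^2=\lambda$. In odd characteristic, products of two forms vanishing at $x$ span only the quadrics that are singular at $x$, and that case is left open.

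## A Technical proofs

Random choices of a test that are independent of its input can be fixed by averaging, so they need not be efficiently samplable. Bases and isomorphisms are built into the circuits.

**Proof of Proposition 1.** Let $Z$ be the number of solutions. Under $\mathbf P_{\rm uni}$, the values of $P$ at distinct points are uniform and pairwise independent. Hence $\mathbf EZ=2^{n-m}$ and $\operatorname{Var}Z\le\mathbf EZ$. The likelihood ratio is $Z/\mathbf EZ$, so the total variation distance is at most $2^{(m-n)/2}$. The second claim follows from $\mathbf P_{\rm uni}(Z>0)\le2^{n-m}$.

For the third claim, a union bound over hyperplanes shows that uniform $P_j$ fail to span $\mathcal P_k$ with probability at most $2^{M_k-m}$. The span of a solvable system never contains $1$. ∎

**Proof of Lemma 3.** Let $N_1$ be the largest index whose parameters satisfy $N_1\ell_1t_1\le n$, and let $\mathcal R_1$ be its ring. By the definition of a split family, $N_1=n^{1-o(1)}$. Identify $\mathbb F_2^n$ with $\mathcal R_1^{\ell_1}\times\mathbb F_2^{n'}$ for some $n'\ge0$, and draw $x'\in\mathbb F_2^{n'}$ uniformly. From each sample $(v,y)$ and a fresh uniform $u'\in\mathbb F_2^{n'}$, construct
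$$\lambda(X,X')=\tau(\langle v,X\rangle+y)+\langle u',X'+x'\rangle .$$
Its linear part is uniform, by the nondegeneracy of (1).

If the sample is uniform, so is $\lambda$. If $y=\langle v,s\rangle+e$, then $\lambda$ takes the value $\tau(e)$ at $x=(s,x')$. This bit is independent of $x$ and of the linear part. It is Bernoulli with parameter $\theta\le N_1^{\delta-1}$. ∎

**Proof of Lemma 4.** Let $p$ be the acceptance probability of $\psi$ on a uniform input, which is the same for all its translates. Put $f(u)=\mathbf P(\psi(Q+u)=1)-p$, and choose $u$ maximizing $|f|$. The advantage of $\psi(\cdot+u)$ on $Q+Y$ is
$$|\mathbf Ef(u+Y)|\ge\tfrac34|f(u)|-\tfrac14|f(u)|\ge\tfrac12|f(0)|=\alpha/2.\qquad∎$$

**Proof of Lemma 5.** Put $\nu=k(1-\delta)-2\delta^2$, so that $N=n^{\nu-o(1)}$ and $b=n^{o(1)}$. Up to $o(1)$, the exponents of $n$ in the three quantities are at most
$$\begin{aligned}
\text{(a)}\quad&\delta^2+\nu-k(1-\delta)=-\delta^2,\\
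\text{(b)}\quad&\mu+\delta^2-\nu(1-k\delta)+k\delta\le(3-k^2)\delta^2,\\
\text{(c)}\quad&2k-1-\nu\big(2-(2k-1)\delta\big)\le\big(k(2k+1)\delta-1\big)+\big(4-k(2k-1)\big)\delta^2 .
\end{aligned}$$
All are negative, because $k\ge2$ and $k(2k+1)\delta\le1$. ∎

**Proof of Lemma 6.** The vector $Y$ is a function of the coefficients in (2) and of the error bits $\lambda(x)$. These are jointly independent of $x$.

Each of the $2LNb^k$ block products is nonzero at $x$ with probability $\theta^k$. A pool product is nonzero at $x$ with probability $\theta^{|\beta|}$, where $|\beta|$ is the number of distinct entries of $\beta$. When the entries are chosen in turn, each is either new or one of fewer than $k$ earlier ones. This gives $\sum_\beta\theta^{|\beta|}\le(2n\theta+k)^k$. Therefore
$$\mathbf P(Y\ne0)\le2LNb^k\theta^k+m\rho(2n\theta+k)^k,$$
which tends to zero by Lemma 5. ∎

**Proof of Lemma 7.** Multiplication in $\mathcal R$ is computed factor by factor, and $\tau$ is the sum of its restrictions $\tau_\xi$ to the factors. The tensor is thus the sum over $\xi$ of the tensors with entries
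$$\tau_\xi\Big(\prod_a\langle U^{h,a}_{i_a}(\xi),s^a(\xi)\rangle\Big).$$
This expression is an $\mathbb F_2$-multilinear function of the $k$ strings $(u_{a,\alpha}[i_a])_{\alpha\in[b]}$ of block $(h,\xi)$. It can be written as $\sum_{\alpha\in[b]^k}\kappa_\alpha\prod_au_{a,\alpha_a}[i_a]$, with bits $\kappa_\alpha$ that do not depend on $(i_1,\dots,i_k)$. This is a combination of the generators of that block. ∎

**Proof of Lemma 8.** Let $\mathcal E$ be the event that every $r_i^a$ has weight at most $2w$. By the Chernoff bound, $\mathbf P(\mathcal E^c)\le kDe^{-w/3}\to0$.

Take $I\ne I'$, and choose $a$ with $i_a\ne i'_a$. Condition on all members of the family other than $r^a_{i'_a}$, and suppose that they have weight at most $2w$. Then $r_I$ is fixed and has weight at most $W$. Also $r_{I'}=r^a_{i'_a}r'$, for a fixed $r'$ of weight at most $(2w)^{k-2}$. A given coefficient of $r_{I'}$ is therefore nonzero with probability at most $(2w)^{k-2}\eta\le W/N$. It follows that
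$$\mathbf E\big[\mathbf 1_{\mathcal E}\,|\operatorname{supp}r_I\cap\operatorname{supp}r_{I'}|\big]\le W^2/N .$$
Summing over all pairs, or over $I'$ alone, gives
$$\mathbf E\big[\mathbf 1_{\mathcal E}D\eta|\Gamma|\big]\le\frac{D^{2k-1}W^2\eta}{N},\qquad \mathbf P\big(\mathcal E,\ \operatorname{supp}r_I\cap\Gamma\ne\emptyset\big)\le\frac{D^{k-1}W^2}{N}.$$
The first bound tends to zero by Lemma 5(c). The second is smaller, since $D^k\eta\ge D^k/N\ge1$. By Markov's inequality, with probability $1-o(1)$ the family is admissible and the support of $r_I$ avoids $\Gamma$.

Finally, the sum of the coefficients is a ring homomorphism $\mathcal R\to K$. For a noise element, each nontrivial additive character of this sum has mean $(1-\eta|K|/(|K|-1))^N\in[0,e^{-w}]$. The sum is thus zero with probability at most $1/|K|+e^{-w}\le2/3$. Since $K$ is a field and the $k-1$ factors of $r_I$ are independent, $\mathbf P(r_I\ne0)\ge3^{-(k-1)}$. The probability in the statement is at least $3^{-(k-1)}-o(1)\ge3^{-k}$. ∎

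**Proof of Theorem 9.** Fix a test of size $S$. We change the distribution of its input in four steps.

*Step 1: making the first $k-1$ factors sparse.* For each $h\in[L]$ and $a\le k-1$, replace $U^{h,a}_1,\dots,U^{h,a}_D$ by Ring-LPN samples with a new secret $s^{h,a}$ and noise elements $r_i^{h,a}$. All other bits of the blocks remain uniform. The $T_j$ are generated from the blocks by a circuit of polynomial size. The acceptance probability therefore changes by at most $L(k-1)\varepsilon(S^+)$. We now have
$$\langle U_i^{h,a},(s^{h,a},1)\rangle=r_i^{h,a}.$$

Condition on these samples, their secrets and their noise. Let $v_i^h\in\mathcal R^\ell$ consist of the first $\ell$ components of $U_i^{h,k}$. These vectors are still independent and uniform. Let $\mathcal H$ be the set of $h$ for which the family $(r_i^{h,a})_{a,i}$ is admissible, and write $r_I^h$ and $\Gamma_h$ for its products and its overlap set. For $h\in\mathcal H$, define the $\mathbb F_2$-linear map
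$$\Phi_h:\mathcal R^D\to(\mathbb F_2^D)^{\otimes k},\qquad \Phi_h(y)[I,i]=\tau(r^h_Iy_i).$$

*Step 2: rewriting the distribution exactly.* For $z\in\mathcal R^\ell$, put $v^hz=(\langle v_i^h,z\rangle)_{i\le D}$. Apply Lemma 7 with $s^a=(s^{h,a},1)$ for $a<k$ and $s^k=(z,0)$. It gives $\Phi_h(v^hz)\in\mathcal C$. Adding such a tensor to $C_j$, with $z$ independent of $C_j$, does not change its law given the blocks.

Let $e\in\mathcal R^D$ consist of independent noise elements of rate $\eta$. Obtain $e^\circ$ from $e$ by setting $e_i[g^{-1}]$ to zero for all $i\in[D]$ and $g\in\Gamma_h$. By (1), entry $(I,i)$ of $\Phi_h(e^\circ)$ is a linear function of the coefficients
$$e_i[g^{-1}],\qquad g\in\operatorname{supp}r^h_I\setminus\Gamma_h .$$
These sets of coefficients are disjoint for distinct pairs $(I,i)$, and each has size at most $W$. The entries of $\Phi_h(e^\circ)$ are thus independent, and each is nonzero with probability at most $W\eta$.

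Take an independent copy $e^\circ_{j,h}$ for each $j\in[m]$ and $h\in\mathcal H$. The tensor $\sum_{h\in\mathcal H}\Phi_h(e^\circ_{j,h})$ has independent Bernoulli entries with parameters at most $LW\eta=\rho$, and $\rho<1/2$ by Lemma 5(b). An entry of parameter $p$ becomes $\operatorname{Ber}(\rho)$ after adding an independent bit of parameter $(\rho-p)/(1-2p)$. Let $E'_j$ be the tensor of these additional bits. Then $(T_j)_{j\le m}$ has exactly the same law as the family
$$C_j+E'_j+\sum_{h\in\mathcal H}\Phi_h\big(v^hz_{j,h}+e^\circ_{j,h}\big),\qquad j\in[m],\tag{3}$$
where the $z_{j,h}\in\mathcal R^\ell$ are independent and uniform.

*Step 3: a second use of Ring-LPN.* Consider $Q=(v^h,v^hz+e^\circ)$ and $Y=(0,e-e^\circ)$. They are independent, and $Q+Y$ consists of $D$ Ring-LPN samples. Admissibility gives $\mathbf P(Y\ne0)\le D\eta|\Gamma_h|\le1/4$. By Lemma 4, a test of size $S+n^{O(1)}$ has advantage at most $2\varepsilon(S^+)$ between $Q$ and the uniform distribution.

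Replace the arguments of the $\Phi_h$ in (3) by independent uniform elements $y_{j,h}\in\mathcal R^D$, one pair $(j,h)$ at a time. Given $v^h$ and the argument being replaced, a circuit of polynomial size can generate the blocks and all the other terms of (3), since these do not involve $z_{j,h}$ or $e^\circ_{j,h}$. The total change in acceptance probability is at most $2Lm\,\varepsilon(S^+)$.

*Step 4: the result is uniform.* For each $j$, the sum $\sum_{h\in\mathcal H}\Phi_h(y_{j,h})$ is uniform on the subspace $\sum_{h\in\mathcal H}\operatorname{im}\Phi_h$. These sums are independent of each other and of the remaining terms.

Suppose that $I$ is isolated in the family of some $h\in\mathcal H$. Choose $g\in\operatorname{supp}r_I^h$ and $\kappa\in K$ with $\operatorname{Tr}(r^h_I[g]\kappa)=1$. Given $i\in[D]$, let $y_i=\kappa g^{-1}$ and let the other components of $y$ be zero. Then $\Phi_h(y)$ is the basis tensor with index $(I,i)$.

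The final tensors are therefore independent and uniform whenever every $I$ is isolated in some admissible family. The $L$ families are independent. By Lemma 8, this fails with probability at most $D^{k-1}(1-3^{-k})^L$. Averaging over the conditioning and adding the losses gives the bound. ∎

**Proof of Theorem 10.** Let $P^{(0)}$ and $P^{(1)}$ be the outputs of (2) on uniform forms and on $\theta$-noisy forms for a uniform $x$, respectively. We analyze the two cases together.

In the uniform case, let $\mathcal A$ be the space of all affine forms, of dimension $D=n+1$, and let $\mathcal I=\mathcal P_k$. In the noisy case, let $\mathcal A$ be the space of affine forms vanishing at $x$, of dimension $D=n$, and let $\mathcal I=\{F\in\mathcal P_k:F(x)=0\}$.

In both cases, multiplication defines a surjective linear map
$$\operatorname{mult}:\mathcal A^{\otimes k}\to\mathcal I .$$
In the uniform case this holds because $1\in\mathcal A$. In the noisy case, $\mathcal I$ is spanned by the products $\prod_{i\in J}(X_i+x_i)$ with $1\le|J|\le k$. Since $\lambda^2=\lambda$, repeating a factor writes each of them as a product of exactly $k$ elements of $\mathcal A$.

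Call a form *clean* if it belongs to $\mathcal A$, and a block clean if all its forms are. A block is clean with probability at least $1-kb\theta\ge3/4$. By Hoeffding's inequality, at least $LN$ of the $2LN$ blocks are clean, except with probability $e^{-LN/4}$.

For each hyperplane of $\mathcal A$, a form of the pool is clean and outside that hyperplane with probability at least $1/3$. The clean forms of the pool thus span $\mathcal A$, except with probability $2^{n+1}(2/3)^{2n}$. Both properties hold with probability $1-e^{-\Omega(n)}$.

When they hold, select the first $LN$ clean blocks and the lexicographically first basis of $\mathcal A$ in the pool. Condition on the following data:

- the point $x$ and all the error bits, in the noisy case;
- the pool;
- the unselected blocks and their coefficients;
- the $d_{j,\beta}$ for which $\beta$ has an entry outside the selected basis.

The forms of the selected blocks remain independent and uniform in $\mathcal A$, and the remaining coefficients keep their original laws. Use the selected basis to identify $\mathcal A$ with $\mathbb F_2^D$. Then (2) reads
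$$P_j=\operatorname{mult}(T_j)+F_j,$$
where the $F_j$ are fixed and $(T_j)_{j\le m}$ has exactly the distribution in Theorem 9.

Replace the $T_j$ by independent uniform tensors. Then the $P_j$ become independent and uniform in the cosets $F_j+\mathcal I$. In the uniform case, this is $\mathbf P_{\rm uni}$.

In the noisy case, $(F_j(x))_{j\le m}$ is the vector $Y$ of Lemma 6, so the system becomes uniform subject to $P(x)=Y$. Without the conditioning, $Y$ is independent of $x$. A system that is uniform subject to $P(x)=Y$ therefore has the law of $Q+Y$, where $Q\sim\mathbf P_{\rm plant}$ is independent of $Y$ and $Y$ is added to the constant terms.

Put
$$\zeta=L(k-1+2m)\,\varepsilon(S^+)+(n+1)^{k-1}(1-3^{-k})^L+e^{-\Omega(n)} .$$
Averaging over the conditioning, a test of size $S+n^{O(1)}$ has advantage at most $\zeta$ between $P^{(0)}$ and $\mathbf P_{\rm uni}$, and at most $\zeta$ between $P^{(1)}$ and $Q+Y$. By Lemma 3, its advantage between $P^{(0)}$ and $P^{(1)}$ is at most $\varepsilon(S^+)$. Its advantage between $Q+Y$ and $\mathbf P_{\rm uni}$ is thus at most $2\zeta+\varepsilon(S^+)$.

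Lemma 6 gives $\mathbf P(Y=0)\ge3/4$. Apply Lemma 4 in the group $\mathcal P_k^m$. A test of size $S$ has advantage at most $4\zeta+2\varepsilon(S^+)$ between $\mathbf P_{\rm plant}$ and $\mathbf P_{\rm uni}$. The stated bound follows from $Lm=o(n^k)$ and $L\ge n^{\delta^2}$. The last claim holds because the two error probabilities of a test sum to at least one minus its advantage. ∎

**Proof of Corollary 11.** Let $\omega_1,\dots,\omega_d$ be a basis of $\mathbb F_q$ over $\mathbb F_2$. Given $dm$ multilinear polynomials $P_{j,i}$ over $\mathbb F_2$, form $\sum_i\omega_iP_{j,i}$ for each $j\in[m]$. These are independent uniform multilinear polynomials of degree at most $k$ over $\mathbb F_q$, subject in the planted case to vanishing at $x\in\mathbb F_2^n$.

The space of formal polynomials of degree at most $k$ is the direct sum of the multilinear ones and those vanishing on $\mathbb F_2^n$. Add to each equation an independent uniform element of the second summand. Then translate the variables by a uniform vector of $\mathbb F_q^n$. This maps the two binary distributions exactly to their counterparts over $\mathbb F_q$, so the first claim follows from Theorem 10.

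Now let $m\ge n$, and suppose that a circuit solves a planted system with probability $\alpha$. Given the system, the planted point is uniform among its $Z$ solutions. By pairwise independence, $\mathbf E_{\rm plant}Z\le1+q^{n-m}\le2$. By the Cauchy–Schwarz inequality, the circuit returns the planted point with probability
$$\mathbf E_{\rm plant}\big[\mathbf 1\{\text{success}\}/Z\big]\ge\alpha^2/\mathbf E_{\rm plant}Z\ge\alpha^2/2 .$$

Given $m+n=O(n^\mu)$ equations, run the circuit on the first $m$, and accept if its output satisfies the other $n$. This test accepts a planted system with probability at least $\alpha^2/2$, and a uniform system with probability at most $q^{-n}$. The first claim gives $\alpha=n^{-\omega(1)}$.

Finally, the likelihood ratio $Zq^{m-n}$ is at least one on every solvable system. The probability of success under the uniform distribution is therefore at most $\alpha$. ∎
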